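# Sharp Hölder Exponents for Metrically Pseudo-Regular Multifunctions with Thin Distance Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric pseudo-regularity estimates the distance to a solution set when the residual is small compared with a gauge function. We determine what remains true without this comparison. We consider closed multifunctions on a Banach space with $m\ge2$ scalar components. The gauge is the distance to a compact, relatively nowhere dense subset of the graph with covering numbers $O(\varepsilon^{-s})$. The order $\gamma=(\gamma_1,\dots,\gamma_m)$ and the number $s$ define an explicit polyhedron. If $s<m-1$ and the polyhedron is bounded, its greatest element gives componentwise Hölder estimates, which are optimal in this class for $s>0$. In all other cases, solutions may fail to exist. For equal orders and $s>0$, we also find the exact loss of order caused by removing the comparison.

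**Keywords.** Box dimension; Directional pseudo-regularity; Hölder metric regularity; Multifunction.

**2020 Mathematics Subject Classification.** 49J52, 49J53, 28A80.

## 1. Introduction

Metric pseudo-regularity was introduced by Gfrerer [3] to treat degenerate constraint systems. It allows the modulus of regularity to grow as the reference point is approached. Following the subregularity model of [8], V. V. Nguyen and H. T. Nguyen [9] measured this growth by general gauges. For a common gauge $h$, their $(\gamma,h,\mu)$-pseudo-regularity of $T=(T_1,\dots,T_m)$ reads
$$d(x,T^{-1}(y))\le\kappa\sum_{k=1}^m\frac{d(y_k,T_k(x))}{h(x,y)^{\gamma_k-1}}\qquad\text{whenever } d(y_k,T_k(x))\le\beta\mu(x,y)^{\gamma_k}\text{ for all }k.$$

The slope and coderivative tests in [9, Theorems 3.1 and 4.1] assume $\mu=O(h)$, which is condition (3.2b) there. The admissible residuals therefore shrink to zero near the zero set of $h$. The authors note that this condition can be hard to verify, and they avoid it for a single block by means of a different slope test [9, Theorem 3.2]. This leads to the following question: *if the estimate holds with $\mu=h$, what is the best estimate that follows for larger residuals?*

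We answer this question for $m\ge2$ scalar components and gauges $h=d(\cdot,Z)$. Here $Z$ is a compact, relatively nowhere dense subset of the graph with covering numbers $O(\varepsilon^{-s})$. The answer is easiest to state when all the orders equal $g$. Put
$$b=\max\Big\{1-s,\ \frac{m-s-(m-1)(g-1)}{m}\Big\},\tag{1.1}$$
and, when $b>0$,
$$\theta=\frac{b}{b+g-1},\qquad g'=1+g(1-\theta).\tag{1.2}$$
In the undirected case, the following alternative holds.

- If $s<m-1$ and $b>0$, then $T$ is Hölder metrically regular with exponent $\theta$, and it is pseudo-regular of order $g'$ with $\mu\equiv1$. For $s>0$, neither number can be improved.
- Otherwise, $T^{-1}(y)$ may be empty for $y$ arbitrarily close to the reference value.

For finite $Z$ one gets $\theta=1/g$ and $g'=g$. For $s>0$ and $g>1$ there is always a loss in the worst case. For instance, with $m=3$ and $s=1$, the order $3/2$ gives $\theta=2/5$ and $g'=19/10$, while the order $2$ does not even guarantee solvability. For unequal orders, formula (1.1) is replaced by a linear program.

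Hölder metric regularity has been studied through higher-order variations by Frankowska and Quincampoix [2], and through slopes and coderivatives by Ngai, Tron and Théra [7]. Roubal [10] recently obtained componentwise exponents at a fixed base point from higher derivatives. Our hypotheses contain no slope or derivative information on $Z$, and the exponents depend on the size of $Z$.

The closest analogues that we know concern mappings of finite distortion. Ball [1] showed that a mapping with positive Jacobian almost everywhere may collapse a segment, and Manfredi and Villamor [6] proved openness under an integrability condition on the distortion; see also [4]. For a Lipschitz homeomorphism of $\mathbb R^m$, a change of variables and Morrey's inequality suggest the second entry in (1.1). That reasoning needs equal dimensions and Sobolev regularity, and it misses the endpoint exponent. Our argument reaches the endpoint for multifunctions on any Banach space, with a separate order for each component. It borrows two familiar ideas: averaging over a family of curves, as in Semmes [11], and counting each ball met by a curve only once, as in the removability arguments of Jones and Smirnov [5].

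Section 2 gives the definitions and describes the polyhedron of exponents. Section 3 proves the estimates. Section 4 constructs the examples showing that they are sharp.

## 2. Preliminaries

Throughout, $X$ is a Banach space, $m\ge2$, $\gamma\in[1,\infty)^m$ and $s\ge0$. The spaces $\mathbb R^n$ and all products carry the maximum norm. We write $\mathbb B(z,r)$ for a closed ball, $e_k$ for the coordinate vectors, and $t_+=\max\{t,0\}$. The least number of closed balls of radius $\varepsilon$ that cover a set $A$ is $N(A,\varepsilon)$.

We consider multifunctions $T(x)=T_1(x)\times\dots\times T_m(x)$ with $T_k:X\rightrightarrows\mathbb R$. The graph of $T$ is assumed to be closed and to contain the reference point $0=(0,0)$. Put
$$\delta_k(x,y)=d(y_k,T_k(x)).$$
If all these residuals are finite, then $T(x)$ is a nonempty closed product, so some $\bar y\in T(x)$ satisfies $|y_k-\bar y_k|=\delta_k(x,y)$ for every $k$.

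For a direction $w\in X\times\mathbb R^m$, let
$$V_{\alpha,\beta}(w)=\big\{z:\ \|z\|\le\alpha,\ \big\|\|w\|z-\|z\|w\big\|\le\beta\|z\|\|w\|\big\}.$$
For $w=0$ this is a ball.

**Definition 2.1** ([9], with a common gauge). Let $h,\mu:X\times\mathbb R^m\to\mathbb R_+$ be continuous, with $h^{-1}(0)\subset\operatorname{gph}T$. The mapping $T$ is *$(\gamma,h,\mu)$-MPR in the direction $w$* if there are $\alpha,\beta,\kappa>0$ such that
$$d(x,T^{-1}(y))\le\kappa\sum_{k=1}^m\delta_k(z)\,h(z)^{1-\gamma_k}\tag{2.1}$$
for all $z=(x,y)\in V_{\alpha,\beta}(w)$ with $\delta_k(z)\le\beta\mu(z)^{\gamma_k}$ for every $k$. When $h(z)=0$, both sides are read as zero.

A scalar order $g$ stands for $(g,\dots,g)$. The property in the direction $0$ implies the property in every direction.

**Definition 2.2.** An *$s$-thin gauge* for $T$ is a function $h=d(\cdot,Z)$, where $Z$ is compact and

1. $0\in Z\subset\operatorname{gph}T$, and $\operatorname{gph}T\setminus Z$ is dense in $\operatorname{gph}T$;
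2. $N(Z,\varepsilon)\le M\varepsilon^{-s}$ for some $M$ and all $\varepsilon\in(0,1]$.

The density requirement excludes cases such as $\operatorname{gph}T=Z=\{0\}$, where pseudo-regularity with $\mu=h$ carries no information.

For $a\in\mathbb R^m_+$, define
$$q_k(a)=1+(\gamma_k-1)a_k,\qquad \Lambda_k(a)=(1-s)a_k+\sum_{j\ne k}\big(a_k-q_j(a)\big)_+,$$
$$P(\gamma,s)=\{a\in\mathbb R^m_+:\ \Lambda_k(a)\le1,\ k=1,\dots,m\}.$$
Each $\Lambda_k$ is a maximum of finitely many affine functions, so $P=P(\gamma,s)$ is a polyhedron.

**Definition 2.3.** The pair $(\gamma,s)$ is *subcritical* if $s<m-1$ and $P(\gamma,s)$ is bounded.

**Lemma 2.1.** *Let $s<m-1$.*

(i) *If $P$ is bounded, it has a componentwise greatest element $a^*$. Moreover, $\Lambda_k(a^*)=1$ and $a_k^*\ge1$ for all $k$, and $a^*_k>1$ if $s>0$.*

(ii) *If $P$ is unbounded, there is $a\in\mathbb R^m_+$ such that, with $\hat q_k=(\gamma_k-1)a_k$,*
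$$(1-s)a_k+\sum_{j\ne k}(a_k-\hat q_j)_+\le0,\qquad k=1,\dots,m,\tag{2.2}$$
*and the set $S=\{k:\hat q_k>0\}$ is nonempty and satisfies $m-|S|+1\le s$.*

(iii) *If all the orders equal $g$, then $P$ is bounded exactly when $b>0$. In that case $a_k^*=1/b$ and $q_k(a^*)=1/\theta$.*

*Proof.* The function $\Lambda_k$ is nonincreasing in $a_j$ for $j\neq k$. Hence $P$ is closed under componentwise maxima. Also, $a_k=1$ gives $\Lambda_k(a)=1-s$, so $(1,\dots,1)\in P$.

(i) Maximize each coordinate over $P$ and take the componentwise maximum of the maximizers. This gives $a^*\ge(1,\dots,1)$. If $\Lambda_k(a^*)<1$, we could increase $a_k^*$ without leaving $P$. Thus $\Lambda_k(a^*)=1$, which excludes $a^*_k=1$ when $s>0$.

(ii) Take $a^n\in P$ with $\|a^n\|\to\infty$ and $a^n/\|a^n\|\to a$. Dividing the constraints by $\|a^n\|$ and passing to the limit gives (2.2). If $S$ were empty, (2.2) would give $(m-s)a_k\le0$ for all $k$, contrary to $\|a\|=1$. For $k\in S$ we have $a_k>0$, and (2.2) gives $(1-s+m-|S|)a_k\le0$.

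(iii) Here $P$ is invariant under permutations. So $a\in P$ implies $(t,\dots,t)\in P$ for $t=\max_k a_k$. The constraint for this point is
$$(1-s)t+(m-1)\big((2-g)t-1\big)_+\le1,$$
which is equivalent to $bt\le1$. □

For a subcritical pair we write
$$q_k=q_k(a^*)\ge\gamma_k.\tag{2.3}$$
These exponents are found by maximizing $a_1+\dots+a_m$ over $P$.

## 3. Directional Metric Pseudo-Regularity and Hölder Estimates

In this section, $(\gamma,s)$ is subcritical, $h=d(\cdot,Z)$ is an $s$-thin gauge, and $T$ is $(\gamma,h,h)$-MPR in the direction $w$. Fix constants $\alpha,\beta\le1$ and $\kappa$ as in Definition 2.1, and put $V=V_{\alpha,\beta}(w)$. Let $\pi$ denote the projection $(x,y)\mapsto y$.

For each $\varepsilon\in(0,1]$, fix a cover of $Z$ by at most $M\varepsilon^{-s}$ balls of radius $\varepsilon$. Given a segment $\Gamma\subset\mathbb R^m$ of length $|\Gamma|$, let $n(\Gamma,\varepsilon)$ be the number of centers $(x_c,y_c)$ of this cover with $d(y_c,\Gamma)\le2\varepsilon$.

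We first lift a single segment. The lift may be very long near $Z$, so we estimate its displacement instead of its length.

**Lemma 3.1.** *Let $\Gamma=[y',y'']$ be parallel to $e_k$ and disjoint from $\pi(Z)$. For $\varepsilon\in(0,1]$, put*
$$\Delta=2\kappa|\Gamma|\varepsilon^{1-\gamma_k}+6\varepsilon\, n(\Gamma,\varepsilon).\tag{3.1}$$
*If $x'\in T^{-1}(y')$ and $\mathbb B(x',\Delta)\times\Gamma\subset V$, then $T^{-1}(y'')$ meets $\mathbb B(x',\Delta)$.*

*Proof.* We may assume $|\Gamma|>0$. By compactness, there is $\eta>0$ with $h\ge\eta$ on $X\times\Gamma$. Divide $\Gamma$ by points $y^0=y',\dots,y^N=y''$ into pieces of equal length $t$, where
$$t\le\beta\eta^{\gamma_k},\qquad 2\kappa t\eta^{1-\gamma_k}\le\varepsilon.$$

Set $x^0=x'$, and suppose that $x^j\in T^{-1}(y^j)\cap\mathbb B(x',\Delta)$ have been constructed for $j\le i$. At the point $(x^i,y^{i+1})\in V$, the $k$-th residual is at most $t$ and the others vanish. By (2.1), there is $x^{i+1}\in T^{-1}(y^{i+1})$ with
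$$\|x^{i+1}-x^i\|\le2\kappa t\,h(x^i,y^{i+1})^{1-\gamma_k}\le\varepsilon.\tag{3.2}$$
It remains to show that $\|x^{i+1}-x'\|\le\Delta$.

Let $I_j$ be the closed interval with endpoints $\|x^j-x'\|$ and $\|x^{j+1}-x'\|$. The intervals $I_0,\dots,I_i$ cover $[0,\|x^{i+1}-x'\|]$. By (3.2), those with $h(x^j,y^{j+1})\ge\varepsilon$ have total length at most $2\kappa|\Gamma|\varepsilon^{1-\gamma_k}$.

If $h(x^j,y^{j+1})<\varepsilon$, then $(x^j,y^{j+1})$ lies within $2\varepsilon$ of a center $(x_c,y_c)$, and this center is counted by $n(\Gamma,\varepsilon)$. Both $x^j$ and $x^{j+1}$ lie within $3\varepsilon$ of $x_c$. Thus $I_j$ is contained in the interval of length $6\varepsilon$ centered at $\|x_c-x'\|$. The union of all such $I_j$ has measure at most $6\varepsilon\, n(\Gamma,\varepsilon)$. Adding the two bounds completes the induction. □

Next we join two values by a random polygonal path for which the bounds (3.1) are summable.

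**Proposition 3.1.** *There is $K\ge2$ with the following property. Let $(\bar x,\bar y)\in\operatorname{gph}T\setminus Z$ and $y\in\mathbb R^m$, and put $\ell=\max_k|y_k-\bar y_k|^{1/q_k}$. If $0<\ell\le1$ and $\mathbb B((\bar x,\bar y),K\ell)\subset V$, then*
$$d(\bar x,T^{-1}(y))\le K\ell.$$

*Proof.* The constants below depend only on $m,\gamma,s,M,\kappa$. For $j\in\mathbb Z$, let
$$\ell_j=2^{-|j|}\ell,\qquad Q_j=c^j+\prod_{k=1}^m[-\ell_j^{q_k},\ell_j^{q_k}],$$
where $c^j=\bar y$ for $j\le0$ and $c^j=y$ for $j>0$. Choose independent, uniformly distributed points $W^j\in Q_j$. Then $W^j\to\bar y$ as $j\to-\infty$, and $W^j\to y$ as $j\to+\infty$.

Join $W^j$ to $W^{j+1}$ by changing the coordinates one at a time. This gives segments $\Gamma_{j1},\dots,\Gamma_{jm}$, all contained in $\mathbb B(\bar y,2\ell)$. The segment $\Gamma_{jk}$ is parallel to $e_k$, and $|\Gamma_{jk}|\le C\ell_j^{q_k}$.

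For $i\ne k$, the $i$-th coordinate is constant along $\Gamma_{jk}$. These $m-1$ constants are independent, and the $i$-th is uniform on an interval of length at least $2(\ell_j/2)^{q_i}$. Summing over the centers of the cover, we obtain
$$\mathbb E\,n(\Gamma_{jk},\varepsilon)\le C\varepsilon^{-s}\prod_{i\ne k}\min\{1,\varepsilon\ell_j^{-q_i}\}.\tag{3.3}$$
If $\Gamma_{jk}$ meets $\pi(Z)$, then $n(\Gamma_{jk},\varepsilon)\ge1$ for every $\varepsilon$. Since $s<m-1$, the right side of (3.3) tends to zero with $\varepsilon$. Hence, almost surely, all the segments miss $\pi(Z)$.

Let $\Delta_{jk}$ be the quantity (3.1) for $\Gamma_{jk}$ and $\varepsilon=\ell_j^{a_k^*}$. By (3.3) and Lemma 2.1(i),
$$\mathbb E\,\Delta_{jk}\le C\ell_j^{\,q_k-(\gamma_k-1)a^*_k}+C\ell_j^{\,\Lambda_k(a^*)}=2C\ell_j.$$
Since $\sum_j\ell_j=3\ell$, we can fix a realization in which all the segments miss $\pi(Z)$ and $\sum_{j,k}\Delta_{jk}\le C_1\ell$. Set $K=C_1+2$.

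As $j\to-\infty$, the residuals at $(\bar x,W^j)$ tend to zero, while $h(\bar x,W^j)\to h(\bar x,\bar y)>0$. So (2.1) provides an index $j_0$ and a point of $T^{-1}(W^{j_0})$ within $\ell$ of $\bar x$. Starting from this point, apply Lemma 3.1 successively to the segments $\Gamma_{jk}$ with $j\ge j_0$. All the balls required by the lemma lie in $\mathbb B(\bar x,K\ell)$.

The displacements are summable, so the resulting points converge to some $x\in\mathbb B(\bar x,K\ell)$. Since the graph is closed, $y\in T(x)$. □

Put $r_w(z)=1$ if $w=0$, and $r_w(z)=\|z\|$ otherwise.

**Theorem 3.1** (Hölder estimate). *Let $(\gamma,s)$ be subcritical, let $h$ be an $s$-thin gauge for $T$, and let $T$ be $(\gamma,h,h)$-MPR in the direction $w$. Define $q_k$ by (2.3). Then there are $\alpha',\beta',K>0$ such that*
$$d(x,T^{-1}(y))\le K\max_k\delta_k(z)^{1/q_k}\tag{3.4}$$
*for all $z=(x,y)\in V_{\alpha',\beta'}(w)$ with $\max_k\delta_k(z)^{1/q_k}\le\beta' r_w(z)$. If $w=0$, then (3.4) holds on a whole neighborhood of the origin, possibly with a larger $K$.*

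*Proof.* Let $c=\min\{\alpha/2,\beta/4\}$. Then
$$\mathbb B(z,c\,r_w(z))\subset V\qquad\text{for all } z\in V_{\alpha/2,\beta/2}(w).$$
For $w=0$ this is clear. For $w\neq0$ it follows from $\big\|z'/\|z'\|-z/\|z\|\big\|\le2\|z'-z\|/\|z\|$.

Take $K$ from Proposition 3.1, and put $\alpha'=\alpha/2$ and $\beta'=c/(K+2)$. Given $z$ as in the statement, choose $\bar y\in T(x)$ with $|y_k-\bar y_k|=\delta_k(z)$ for all $k$. Let $\ell=\max_k\delta_k(z)^{1/q_k}<1$. We may assume $\ell>0$. Note that $\|y-\bar y\|\le\ell$.

By density, there are points $(x^n,y^n)\in\operatorname{gph}T\setminus Z$ converging to $(x,\bar y)$. The numbers $\ell_n=\max_k|y_k-y_k^n|^{1/q_k}$ converge to $\ell$. For large $n$,
$$\mathbb B((x^n,y^n),K\ell_n)\subset\mathbb B(z,(K+2)\ell)\subset V.$$
Proposition 3.1 gives $d(x^n,T^{-1}(y))\le K\ell_n$, and (3.4) follows in the limit.

Finally, let $w=0$. Applying (3.4) at $(0,y)$ shows that $d(x,T^{-1}(y))$ is bounded near the origin. This covers the points with $\ell>\beta'$, after increasing $K$. □

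The gauge $h$ no longer appears in Theorem 3.1. For equal orders, the result can be put back into the form of Definition 2.1.

**Corollary 3.1** (Removal of the condition $\mu=O(h)$). *Under the hypotheses of Theorem 3.1, suppose that all the orders equal $g$. Then $T$ is $(g',h,\mu)$-MPR in the direction $w$, where $g'$ is given by (1.2) and $\mu=r_w^{1/(\theta g')}$. In particular, $\mu\equiv1$ when $w=0$.*

*Proof.* By Lemma 2.1, $q_k=1/\theta\ge g$, and hence $g'\ge g$. Let $\delta=\max_k\delta_k$. The restriction in Theorem 3.1 is $\delta\le(\beta')^{1/\theta}\mu^{g'}$.

We have $h(z)\le\|z\|\le1$, and we may assume $h(z)>0$. If $\delta\le\beta h^g$, use (2.1) and $h^{1-g}\le h^{1-g'}$. Otherwise, use (3.4) and
$$\delta^\theta\le\delta\,(\beta h^g)^{\theta-1}=\beta^{\theta-1}\delta\,h^{1-g'}.\qquad\square$$

**Remark 3.1.** Components of order one improve the conclusion. Suppose that $s<m-1$ and at most $p$ of the orders exceed $1$. By Lemma 2.1(ii), the pair is subcritical whenever $s<m-p+1$, however large those orders are. This always holds for $p\le2$. For $\gamma=(1,\dots,1,g)$, the equation $\Lambda_m(a^*)=1$ gives
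$$q_1=\dots=q_{m-1}=1,\qquad q_m=1+\frac{m(g-1)}{m-s}.$$

## 4. Sharpness of the Estimates

We now show that, for $s>0$, neither the exponents nor the range of parameters in Theorem 3.1 can be improved. The next lemma is used to verify pseudo-regularity of the examples.

**Lemma 4.1.** *Let $Z\subset\operatorname{gph}T$ be compact with $0\in Z$, and let $h=d(\cdot,Z)$. Let $O\subset\mathbb R^m$ be open, and let $f:O\to X$ be locally Lipschitz with $f(y)\in T^{-1}(y)$. Suppose that there are $\alpha_0\in(0,1]$ and $C_0$ such that every point of $\operatorname{gph}T\setminus Z$ of norm at most $\alpha_0$ has the form $(f(y),y)$ with $y\in O$, and satisfies*
$$\limsup_{t\downarrow0}\frac{\|f(y+tv)-f(y)\|}{t}\le C_0\sum_k|v_k|\,h(f(y),y)^{1-\gamma_k}\quad\text{for all }v\in\mathbb R^m.\tag{4.1}$$
*Then $T$ is $(\gamma,h,h)$-MPR in the direction $0$.*

*Proof.* Let $z=(x,y)$ satisfy $\|z\|\le\alpha_0/2$, $h_0:=h(z)>0$ and $\delta_k(z)\le\beta h_0^{\gamma_k}$ for all $k$. On the ball $B=\mathbb B(z,h_0/2)$, we have $h\ge h_0/2$, and the norm is at most $\alpha_0$. If $\beta\le1/2$ is small enough, independently of $z$, then
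$$\sigma:=C_0\sum_k\delta_k(z)(h_0/2)^{1-\gamma_k}\le h_0/4.$$

Choose $\bar y\in T(x)$ realizing the residuals. Then $(x,\bar y)\in B$, so $\bar y\in O$ and $x=f(\bar y)$. Put $y(t)=\bar y+t(y-\bar y)$. Let $t^*$ be the supremum of those $t\le1$ for which $y(\cdot)$ stays in $O$ and $(f(y(\cdot)),y(\cdot))$ stays in $B$ on $[0,t]$.

By (4.1), $f(y(\cdot))$ is $\sigma$-Lipschitz on $[0,t^*)$. It therefore has a limit $x^*$ at $t^*$, with $\|x^*-x\|\le\sigma\le h_0/4$. The point $(x^*,y(t^*))$ belongs to $\operatorname{gph}T\cap B$, so $y(t^*)\in O$ and $x^*=f(y(t^*))$. If $t^*<1$, the curve could be continued inside $B$. Thus $t^*=1$ and $d(x,T^{-1}(y))\le\sigma$. □

We say that a sequence $z^i=(x^i,y^i)\notin\operatorname{gph}T$ is *flat along $w\neq0$* if
$$z^i\to0,\qquad \frac{z^i}{\|z^i\|}\to \frac w{\|w\|},\qquad \max_k\delta_k(z^i)=o(\|z^i\|^p)\ \text{ for every }p\ge0.$$
Such a sequence eventually satisfies the restrictions of Theorem 3.1 and Corollary 3.1, both in the direction $w$ and in the direction $0$.

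**Theorem 4.1** (Sharpness). *Let $m\ge2$, $\gamma\in[1,\infty)^m$ and $s>0$. There are a finite-dimensional space $X$, a closed multifunction $T$ with an $s$-thin gauge $h$, and a direction $w\ne0$, such that $T$ is $(\gamma,h,h)$-MPR in every direction and the following holds.*

(i) *If $(\gamma,s)$ is subcritical, then for each $k$ there is a sequence, flat along $w$, on which*
$$\delta_j=0\ \ (j\ne k),\qquad d(x,T^{-1}(y))=\delta_k^{1/q_k}.\tag{4.2}$$
*There is also such a sequence on which*
$$\delta_1=2h^{\gamma_1},\qquad \delta_j=0\ \ (j\neq1),\qquad d(x,T^{-1}(y))\ge h^{\gamma_1/q_1}.\tag{4.3}$$

(ii) *If $(\gamma,s)$ is not subcritical, there is a sequence, flat along $w$, on which $T^{-1}(y)=\emptyset$.*

By (4.2), no exponent $1/q_k$ in (3.4) can be increased, even at the expense of the others.

*Proof.* **Step 1: the case $s\ge m-1$.** Take $X=\mathbb R^m$ and
$$T(x)=(x_1,\dots,x_{m-1},|x_m|),\qquad Z=\{(x,x):x_m=0,\ \|x\|\le1\}.$$
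The gauge $d(\cdot,Z)$ is $s$-thin. For $\|(x,y)\|\le1$ and $\delta=\max_k\delta_k$, we have $h\le|x_m|+\delta$. If $\delta\le h/4$, then $|x_m|\ge\delta$. Hence $y_m\ge0$ and $d(x,T^{-1}(y))\le\delta$. Since $h\le1$, this proves pseudo-regularity. The points $x^i=e_1/i$, $y^i=x^i-2^{-i}e_m$ prove (ii).

From now on $s<m-1$. We treat the two remaining cases together.

- *Bounded $P$.* Put $a_0=1$, $a=a^*$ and $S=\{1,\dots,m\}$.
- *Unbounded $P$.* Put $a_0=0$, take $a$ and $S$ from Lemma 2.1(ii), and relabel so that $1\in S$.

In both cases, write $q_k=a_0+(\gamma_k-1)a_k$. Then $q_k>0$ exactly for $k\in S$, and
$$(1-s)a_k+\sum_{j\ne k}(a_k-q_j)_+\le a_0.\tag{4.4}$$

**Step 2: one building block.** For $\tau\in(0,1)$ and $c\in\mathbb R^m$, put
$$\ell=\tau^{a_0},\qquad R_k=\tau^{q_k},\qquad\varepsilon_k=\tau^{a_k}.$$
Consider the pyramid
$$\xi\longmapsto\ell\Big(1-\max_k\frac{|\xi_k-c_k|}{R_k}\Big)_+ .$$
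Let $\Phi_k\subset\mathbb R^{m+1}$ be the part of its graph, over the closed base, on which the maximum is attained at the index $k$. It consists of two faces. On each of them, only the $k$-th partial derivative is nonzero, and its absolute value is
$$\ell/R_k=\varepsilon_k^{1-\gamma_k}.\tag{4.5}$$

Since $R_k\le\ell$, deleting the coordinate $\xi_k$ maps each of these faces isometrically into a box with sides $\ell$ and $2R_j$, $j\ne k$. For $\eta=\tau^\lambda$ with $\lambda\geq 0$, this box is covered by at most $C\tau^{-\omega(\lambda)}$ balls of radius $\eta$, where
$$\omega(\lambda)=(\lambda-a_0)_++\sum_{j\ne k}(\lambda-q_j)_+ .$$
The function $\omega$ is convex and $\omega(0)=0$. Moreover, $\omega(a_k)\le sa_k$. This is (4.4) if $a_k\ge a_0$, and otherwise $\omega(a_k)=0$. Therefore $\omega(\lambda)\le s\lambda$ on $[0,a_k]$, and
$$N(\Phi_k,\eta)\le C\eta^{-s}\qquad(\varepsilon_k\le\eta\le1),\tag{4.6}$$
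with $C$ depending only on $m$.

For each $k$, mark at most $C\varepsilon_k^{-s}$ points of $\Phi_k$ so that every point of $\Phi_k$ is within $2\varepsilon_k$ of a marked point.

In the bounded case we also add a pit beside the pyramid. Put $\rho=R_1^{1/\gamma_1}$, so that $R_1\le\rho\le\tau$ by (2.3), and let $c'=c+2R_1e_1$. The pit is the function
$$\xi\longmapsto-\rho\Big(1-\max_j\frac{|\xi_j-c'_j|}{\rho^{\gamma_j}}\Big)_+ .$$
The bases of the pit and the pyramid have disjoint interiors. Mark one more point, namely $(c+R_1e_1,0)$. The graph of the pit over its base lies within $2\rho$ of this point, and its $j$-th partial derivative is at most $\rho^{1-\gamma_j}$ in absolute value.

The *block* is the pyramid, plus the pit in the bounded case. Its marked set has covering numbers at most $C\eta^{-s}$ for all $\eta\in(0,1]$, uniformly in $\tau$. Indeed, for the points on $\Phi_k$ we use (4.6) when $\eta\ge\varepsilon_k$, and their number when $\eta<\varepsilon_k$.

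**Step 3: assembling the blocks.** Let $D_1=1/12$. Given $D_i$, choose $\tau_i$ so small that
$$\tau_i\le D_i^{i+1},\qquad \tau_i^{q_k}\le D_i^{i+1}\quad(k\in S).\tag{4.7}$$
Let $\varphi_i$ be the block with $\tau=\tau_i$ and $c=D_ie_1$, and let $E_i$ be its marked set. Since $s>0$, we can then choose $D_{i+1}\le D_i/4$ with
$$|E_1|+\dots+|E_i|\le D_{i+1}^{-s}.\tag{4.8}$$
The support of $\varphi_i$ lies in $\{3D_i/4\le\xi_1\le5D_i/4\}$, so the supports are disjoint. Put
$$\varphi=\sum_i\varphi_i,\qquad L=\{\xi:\ \xi_k=0\ (k\in S),\ |\xi_j|\le1\ (j\notin S)\}.$$
The sum is locally finite outside $L$.

Let $L^*=\{0\}\subset\mathbb R^{m+1}$ in the bounded case, and $L^*=L\times[0,1]$ in the unbounded case. By Lemma 2.1(ii), $L^*$ is a box of dimension at most $s$. The graph of $\varphi_i$ over its support lies within $2D_i$ of $L^*$. In particular, $E^*=L^*\cup\bigcup_iE_i$ is compact.

We claim that $N(E^*,\eta)\le C\eta^{-s}$ for $\eta\in(0,1]$. It suffices to consider $D_{i+1}\le\eta<D_i$. By (4.8), the sets $E_1,\dots,E_{i-1}$ have at most $\eta^{-s}$ points in total. The set $E_i$ was treated in Step 2. The rest of $E^*$ lies within $2\eta$ of $L^*$, and so needs at most $C\eta^{-s}$ balls. This proves the claim.

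Now define
$$O=\{\xi\notin L:\varphi(\xi)<1/2\},\qquad G=\operatorname{cl}\{(\xi,\varphi(\xi)):\xi\in O\},\qquad E=G\cap E^*.$$
Every point of $G$ over $L$ belongs to $L^*$, and every other point of $G$ lies on the graph of $\varphi$. Also $0\in E$, because $\varphi=0$ where $\xi_1<0$.

On $X=\mathbb R^m\times\mathbb R$, let
$$T_k(\xi,t)=\begin{cases}\{\xi_k\},&(\xi,t)\in G,\\ \emptyset,&\text{otherwise,}\end{cases}\qquad Z=\{((\xi,t),\xi):(\xi,t)\in E\}.$$
The graph of $T$ is closed and isometric to $G$, with $Z$ corresponding to $E$. The set $E$ is locally finite over the open set $O$, so $G\setminus E$ is dense in $G$. Thus $h=d(\cdot,Z)$ is an $s$-thin gauge.

**Step 4: pseudo-regularity.** We apply Lemma 4.1 with $f(\xi)=(\xi,\varphi(\xi))$ and $\alpha_0=1/5$. Every point of $G\setminus E$ of norm at most $1/5$ has the form $f(\xi)$ with $\xi\in O$.

At such a point, $h(f(\xi),\xi)$ is at most the distance from $f(\xi)$ to any marked point. Indeed, a marked point outside $G$ has height at least $1/2$, and so is farther away than $0\in E$.

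The one-sided derivative of $\varphi$ at $\xi$ in a given direction is that of an affine piece whose closed domain contains $\xi$. There are three possibilities.

- The piece belongs to some $\Phi_k$. Then $h\le2\varepsilon_k$, and (4.5) bounds its only nonzero partial derivative by $(h/2)^{1-\gamma_k}$.
- The piece belongs to a pit. Then $h\le2\rho$, and its $j$-th partial derivative is bounded by $(h/2)^{1-\gamma_j}$.
- The piece is identically zero.

The first component of $f$ contributes $\|v\|\le\sum_k|v_k|h^{1-\gamma_k}$, since $h\le1$. Hence (4.1) holds, and $T$ is $(\gamma,h,h)$-MPR.

**Step 5: the sequences.** Let $w=((e_1,0),e_1)$. We use the data of the $i$-th block. By (4.7), each of the following sequences is flat along $w$.

In the bounded case, $T^{-1}(c)=\{(c,\ell)\}$. Take $y=c$ and $x=(c+R_ke_k,0)\in G$. The only nonzero residual is $\delta_k=R_k$, and
$$d(x,T^{-1}(y))=\ell=R_k^{1/q_k}.$$
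This is (4.2).

Next take $y=c$ and $x=(c',-\rho)$, the bottom of the pit. All points of $E$ have nonnegative height, so $h(x,y)\ge\rho$. The marked point $(c+R_1e_1,0)$ shows that equality holds. The only nonzero residual is $\delta_1=2R_1=2\rho^{\gamma_1}$, and
$$d(x,T^{-1}(y))\ge\ell=\rho^{\gamma_1/q_1}.$$
This is (4.3).

In the unbounded case, $\varphi$ is continuous at $c$ and $\varphi(c)=1$. Hence $T^{-1}(c)=\emptyset$. The points $y=c$ and $x=(c+R_1e_1,0)\in G$ prove (ii). □

**Corollary 4.1** (Exact loss of order). *Let $s>0$, let all the orders equal $g$, and let $T,h,w$ be as in Theorem 4.1. The following statements hold both in the direction $w$ and in the direction $0$.*

(i) *If $s<m-1$ and $b>0$, then $T$ is not $(\tilde g,h,\|\cdot\|^p)$-MPR for any $1\le\tilde g<g'$ and $p\ge0$.*

(ii) *If in addition $g>1$, then $T$ is not $(g,h,\mu)$-MPR for any $\mu$ such that $\mu(z)/h(z)\to\infty$ as $z\to0$ outside $Z$.*

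(iii) *If $s\ge m-1$ or $b\le0$, then $T$ is not $(\tilde g,h,\|\cdot\|^p)$-MPR for any $\tilde g\geq1$ and $p\ge0$.*

*Proof.* In (i) and (ii), the sequence (4.3) eventually satisfies the residual restriction. An estimate of order $\tilde g$ along it would give
$$h^{g\theta}\le2\kappa h^{g+1-\tilde g},\qquad h\to0.$$
This forces $\tilde g\ge g'$. When $g>1$, Lemma 2.1(i) gives $1/\theta>g$, and so $g'>g$. Part (iii) follows from Theorem 4.1(ii). □

For equal orders, the optimal Hölder exponent and the loss of solvability already occur for single-valued, locally Lipschitz mappings of $\mathbb R^m$. Step 1 above covers $s\ge m-1$. The next example covers $0<s<m-1$.

**Example 4.1.** Write $x=(\xi,t)\in\mathbb R^{m-1}\times\mathbb R$. Suppose first that $b>0$. Put $a=1/b$, $q=1/\theta$, and
$$\nu(x)=\max\{\|\xi\|^{1/q},|t|\},\qquad F(x)=\big(\xi,\ t\,\nu(x)^{q-1}\big).$$
This is a locally Lipschitz homeomorphism. Almost everywhere, the $\xi$-derivative of its last component has norm at most $1$, and the $t$-derivative is at least $\nu^{q-1}$. Thus, for small $x\neq0$, the local Lipschitz constant of $F^{-1}$ at $F(x)$ is at most $C\nu(x)^{1-q}$.

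By the computation leading to (4.6), the box $Q_j=\{\nu\le2^{-j}\}$ satisfies $N(Q_j,\eta)\le C\eta^{-s}$ for $2^{-ja}\le\eta\le1$. Choose a $2^{1-ja}$-net in $Q_j$ with at most $C2^{jas}$ points, and let $E$ be the closure of the union of these nets. To cover $E$ at scale $\eta$, count the points of the nets with $2^{-ja}>\eta$ and cover the first remaining box. This gives $N(E,\eta)\le C\eta^{-s}$.

The graph of $F$ over $E$ therefore defines an $s$-thin gauge with $h(x,F(x))\le C\nu(x)^a$. Since $q-1=a(g-1)$, Lemma 4.1 shows that $F$ is $(g,h,h)$-MPR. On the other hand, $F(0,t)=(0,t|t|^{q-1})$, so no Hölder exponent larger than $\theta$ is possible.

Now suppose that $b\le0$, so that $g>1$. We use a collapsing map of the type introduced by Ball [1],
$$F(\xi,t)=(\xi,t\|\xi\|).$$
Take $Q_j=\{\|\xi\|\le2^{-j(g-1)},\ |t|\le1\}$. For $2^{-j}\le\eta\le1$, the condition $b\le 0$ gives
$$N(Q_j,\eta)\le C\eta^{-1}\max\{1,\eta^{g-2}\}^{m-1}\le C\eta^{-s}.$$
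The same construction with $2^{1-j}$-nets gives a set $E$ containing $\{0\}\times[-1,1]$, and an $s$-thin gauge with $h(x,F(x))\le C\|\xi\|^{1/(g-1)}$ near the origin. There the local Lipschitz constant of the inverse is at most $C/\|\xi\|$ for $\xi\ne0$. So $F$ is $(g,h,h)$-MPR by Lemma 4.1, while $F^{-1}(0,t)=\emptyset$ for $t\ne0$.

**Remark 4.1.** All these examples pass the coderivative test (4.26) of [9], with the critical set formed from points where $h>0$. To see this, let
$$(x^*,-h^{1-\gamma_1}y_1^*,\dots,-h^{1-\gamma_m}y_m^*)$$
be a Fréchet normal to the graph at such a point $(x,y)$ near the origin. Apply (2.1) at $(x,y\pm te_k)$ and let $t\downarrow0$. The definition of a Fréchet normal then gives $|y_k^*|\le\kappa\|x^*\|$. Hence the only element $(0,y^*)$ of the critical set is zero. The losses found above therefore also limit what this test can yield once the condition $\mu=O(h)$ is omitted.

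**Remark 4.2.** Sharpness is meant over all pairs $(T,h)$ with the given $m$, $\gamma$ and $s$. The gauge is part of the data, and $Z$ may contain points at which $T$ is metrically regular. A particular set $Z$, or additional smoothness of $T$, may allow better exponents.

## References

[1] J. M. Ball, Global invertibility of Sobolev functions and the interpenetration of matter, Proc. Roy. Soc. Edinburgh Sect. A 88 (1981), 315-328.

[2] H. Frankowska, M. Quincampoix, Hölder metric regularity of set-valued maps, Math. Program. 132 (2012), 333-354.

[3] H. Gfrerer, On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs, Set-Valued Var. Anal. 22 (2014), 79-115.

[4] S. Hencl, P. Koskela, Lectures on Mappings of Finite Distortion, Lecture Notes in Mathematics 2096, Springer, Cham, 2014.

[5] P. W. Jones, S. K. Smirnov, Removability theorems for Sobolev functions and quasiconformal maps, Ark. Mat. 38 (2000), 263-279.

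[6] J. J. Manfredi, E. Villamor, An extension of Reshetnyak's theorem, Indiana Univ. Math. J. 47 (1998), 1131-1145.

[7] H. V. Ngai, N. H. Tron, M. Théra, Directional Hölder metric regularity, J. Optim. Theory Appl. 171 (2016), 785-819.

[8] H. V. Ngai, N. H. Tron, N. V. Vu, M. Théra, Directional metric pseudo subregularity of set-valued mappings: a general model, Set-Valued Var. Anal. 28 (2020), 61-87.

[9] V. V. Nguyen, H. T. Nguyen, On metric pseudo-regularity of multifunctions, Appl. Set-Valued Anal. Optim. 7 (2025), 93-110.

[10] T. Roubal, Anisotropic higher-order semiregularity of degenerate generalized equations, preprint, arXiv:2607.29114, 2026.

[11] S. Semmes, Finding curves on general spaces through quantitative topology, with applications to Sobolev and Poincaré inequalities, Selecta Math. (N.S.) 2 (1996), 155-295.
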